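# Predictive complexity for absolute loss function to within its own square root

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately predictive complexity can be defined in the binary absolute loss game. V'yugin constructed a measure of predictive complexity that exceeds any other measure $KA_i(x)$ by at most $O(\sqrt n)K(i)$, where $n$ is the length of $x$ and $K(i)$ is prefix complexity. He asked whether the length can be replaced by the loss. We show that it can, and we determine the optimal bound up to the order of its second term. Let $\mu$ be the smaller of $n/2$ and the bound of the aggregating algorithm for loss $KA_i(x)$ and complexity $K(i)$, with the learning rate chosen in hindsight. A single measure satisfies $KA(x)\le\mu+O(\sqrt\mu)$ uniformly in $x$ and $i$, and in the worst case a positive remainder of order $\sqrt\mu$ is necessary. Predictive complexity is thus defined to within $O(\sqrt{KA(x)+1})$. We also prove that this accuracy is sharp at every sequence: any measure that attains it can be lowered by $\delta\sqrt{KA(x)}-1$ at all $x$ simultaneously, for some $\delta>0$.

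## 1 Introduction

A forecaster reads a binary sequence one bit at a time and announces a number $p\in[0,1]$ before each bit. In the absolute loss game the forecaster pays $|j-p|$ when the bit turns out to be $j$. Predictive complexity, introduced by Vovk (see [16]), measures how much must be paid on an individual sequence $x$. It is the least element, up to a small error, of the sequence $KA_1,KA_2,\ldots$ of all *measures of predictive complexity*. These are upper bounds on total loss that some strategy achieves and that can be computably approximated from above. For perfectly mixable games the error is an additive constant, as it is for Kolmogorov complexity.

The absolute loss game is not perfectly mixable. For this game V'yugin [17, Theorem 2] constructed a measure $KA$ with

$$KA(x)\le KA_i(x)+(\sqrt{l(x)}\,\ln 2)\,K(i), \tag{1}$$

where $l(x)$ is the length of $x$. He showed that the dependence on $l(x)$ is optimal up to a logarithmic factor. He left open whether $\sqrt{l(x)}$ can be replaced by $\sqrt{L_S(x)}$ when $KA_i$ is the loss $L_S$ of a computable strategy $S$. Kalnishkan and M. Vyugin obtained complexity to within $\sqrt n$ for many other games [9]. In [10] they proved that the absolute loss game has no predictive complexity to within a constant, and drew a tight line between the attainable and unattainable error terms that depend on the length.

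More is known for ordinary prediction with expert advice. Suppose that an expert has weight $2^{-k}$ and loss $L$ after $n$ trials.

- Cesa-Bianchi et al. [2] tuned the learning rate of the aggregating algorithm for finite pools.
- For countable pools, Hutter and Poland [8] obtained regret with leading term of order $\sqrt{Lk}$, and Chernov and Vovk [4] obtained regret $2\sqrt{nk\ln2}+7\sqrt n$; see also [11], [13], [14].
- For $N$ equally weighted experts, a recent algorithm of Cai et al., reported in [1], has regret $(1+O(\sqrt{\ln\ln N/\ln N}))\sqrt{(n/2)\ln N}$ at all times $n$.
- For the absolute loss with $N$ experts and known $L$, Filmus et al. [6] bounded the minimax loss $M$ by $D/2+O(\sqrt D)$, where $D$ is the binomial weights bound of [3]. When $L$ is unknown they pay a further $O(\sqrt{M\log M})$.

These results do not directly give measures of predictive complexity. The values $KA_i(x)$ and the weights $2^{-K(i)}$ are known only in the limit. The total loss of an algorithm need not decrease when their approximations improve, so it need not be semicomputable from above.

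This paper proves three results. Put

$$\Psi(L,k)=\inf_{\eta>0}\frac{\eta L+k\ln 2}{2\ln\frac{2}{1+e^{-\eta}}},\qquad \mu(n,L,k)=\min\Big\{\frac n2,\ \Psi(L,k)\Big\}. \tag{2}$$

The fraction is the bound given by the aggregating algorithm with learning rate $\eta$. First, we construct one measure $KA$ such that, for all $i$ and $x$,

$$KA(x)\le\mu+O(\sqrt\mu),\qquad \mu=\mu(l(x),KA_i(x),K(i)), \tag{3}$$

with a constant independent of $i$ and $x$. This answers V'yugin's question. It also replaces the excess term in (1) by $\sqrt{l(x)K(i)(\ln2)/2}+O(\sqrt{l(x)})$.

Second, we show that both terms of (3) are optimal. For every integer $L\ge0$ and all integers $n,k$ above a constant, the worst-case value of $KA(x)$ is $\mu+\Theta(\sqrt\mu)$. No relation between $n$, $L$ and $k$ is assumed.

Third, we prove a speed-up theorem. By (3), predictive complexity is defined to within $O(\sqrt{KA(x)+1})$. For any measure $KA$ with this accuracy there are $\delta>0$ and another measure $KA'$ such that

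$$KA'(x)\le KA(x)-\delta\sqrt{KA(x)+1}+1\qquad\text{for all }x.$$

The lower bounds of [10] and [17] concern worst-case sequences, whereas this inequality holds at every sequence.

## 2 Measures of predictive complexity

Let $\Xi$ be the set of finite binary sequences and $\Lambda$ the empty sequence. We write $\log$ for the binary logarithm and $y^+$ for $\max\{y,0\}$. A *strategy* is a function $S:\Xi\to[0,1]$, and its loss is

$$L_S(x_1\ldots x_n)=\sum_{t=1}^n|x_t-S(x_1\ldots x_{t-1})|.$$

A function $F:\Xi\to[0,\infty]$ is a *superloss process* if $F(\Lambda)=0$ and for each $x$ there is $p\in[0,1]$ with $F(xj)\ge F(x)+|j-p|$ for $j=0,1$. The last condition is equivalent to

$$F(x0)\ge F(x),\qquad F(x1)\ge F(x),\qquad F(x0)+F(x1)\ge2F(x)+1. \tag{4}$$

Indeed, if (4) holds and $F(x)$ is finite, take $p=\min\{1,F(x0)-F(x)\}$. Consequently every superloss process $F$ satisfies $F\ge L_P$ for some strategy $P$, which need not be computable.

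A function $F$ is *semicomputable from above* if the pairs $(x,r)$ with $r$ rational and $r>F(x)$ can be effectively enumerated. A superloss process with this property is a *measure of predictive complexity*, or briefly a *measure*. All measures can be listed in a sequence $KA_i$ that is semicomputable from above uniformly in $i$ [17, Section 4.1].

We use standard properties of prefix complexity [12]: $K$ is semicomputable from above, $\sum_i2^{-K(i)}\le1$, and $1\le K(i)\le2\log i+O(1)$. For a computable strategy $S$, let $K(S)$ be the least prefix complexity of a program for $S$. There is a constant $c_0\ge0$ such that $L_S=KA_i$ for some $i$ with $K(i)\le K(S)+c_0$; see [17, Section 2].

For each fixed computable $\eta>0$, the aggregating algorithm gives a measure bounded by the fraction in (2) with $L=KA_i(x)$ and $k=K(i)$ [17, Theorem 1]. That measure depends on $\eta$. To describe the infimum over $\eta$, define for real $m,L\ge0$

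$$f_{m,L}(\rho)=L\ln(1-\rho)+(m-L)\ln(1+\rho),\qquad J(m,L)=\sup_{0<\rho<1}f_{m,L}(\rho).$$

If $m\le2L$, then $J(m,L)=0$. If $m>2L$, then $f_{m,L}$ is concave, vanishes at $0$, and is largest at $\rho_*=1-2L/m$. (For $L=0$ we extend it continuously to $\rho_*=1$.) With $H$ denoting binary entropy in bits, Pinsker's inequality gives

$$J(m,L)=m\big(1-H(L/m)\big)\ln2\ \ge\ \frac{m\rho_*^2}2=\frac{(m-2L)^2}{2m}\qquad(m>2L). \tag{5}$$

**Lemma 1** *Let $n\ge1$, $L\ge0$, $k>0$ and $\mu=\mu(n,L,k)$.*

*(a) For real $m\ge0$, we have $m\le2\Psi(L,k)$ if and only if $J(m,L)\le k\ln2$.*

*(b) $\mu-L\le\sqrt{\mu k\ln2}$, and $\max\{L,k/2\}\le\Psi(L,k)\le L+\sqrt{Lk\ln2}+k\ln2$.*

*(c) If $k'\ge k$, then $\mu\le\mu(n,L,k')\le\mu+(k'-k)\sqrt{\mu/k}$.*

*Proof.* Substitute $e^{-\eta}=(1-\rho)/(1+\rho)$. Then $2/(1+e^{-\eta})=1+\rho$ and $f_{m,L}(\rho)=m\ln(1+\rho)-\eta L$, which gives (a).

We have $\Psi\ge L$ by (a), and $\Psi\ge k/2$ because $1+\rho\le2$. If $L<t\le\Psi$, then (a) and (5) with $m=2t$ give $(t-L)^2\le tk\ln2$. The choice $t=\mu$ gives the first claim of (b), which is trivial if $\mu\le L$. The choice $t=\Psi$ gives a quadratic inequality that implies the upper bound on $\Psi$.

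The coefficient of $L$ in the fraction in (2) is at least $1$. Hence $\Psi(L,k')-L\le(k'/k)(\Psi(L,k)-L)$. If $\mu=\Psi(L,k)$, this and (b) give (c). Otherwise $\mu=\mu(n,L,k')=n/2$. □

## 3 Main results

The first theorem attains the bounds for all learning rates with a single measure.

**Theorem 1** *For every $\varepsilon>0$ there are a measure of predictive complexity $KA$ and a constant $c$ with the following property. Let $l(x)=n\ge1$, $L\ge0$ and $k\ge1$. Suppose that $KA_i(x)\le L$ and $K(i)\le k$ for some $i$, or that $L_S(x)\le L$ and $K(S)\le k$ for some computable strategy $S$. Then*

$$KA(x)\le\mu+\Big(\varepsilon+c\,\frac{\log(2k)}{\sqrt k}\Big)\sqrt\mu,\qquad\mu=\mu(n,L,k). \tag{6}$$

Theorem 1 and the next corollary are proved in Section 4.1.

**Corollary 1** *The measure of Theorem 1 satisfies, with constants independent of $i$ and $x$,*

$$KA(x)\le KA_i(x)+\sqrt{KA_i(x)K(i)\ln2}+O\big(\sqrt{KA_i(x)}+K(i)\big), \tag{7}$$

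$$KA(x)\le KA_i(x)+\sqrt{\tfrac12\,l(x)K(i)\ln2}+O\big(\sqrt{l(x)}\big), \tag{8}$$

$$KA(x)\le KA_i(x)+\big(\sqrt{KA_i(x)+1}\,\ln2\big)\big(K(i)+O(1)\big). \tag{9}$$

*The same inequalities hold with $L_S(x)$ and $K(S)$ in place of $KA_i(x)$ and $K(i)$.*

Inequality (9) is the one asked for in [17]. The $1$ under the root is necessary: every $x$ has $L_S(x)=0$ for some computable $S$, while $KA$ is not identically zero.

As in [17], a measure $F$ is *sub-optimal* if $F(x)\le F'(x)+O(\sqrt{l(x)})$ for every measure $F'$. We call $F$ *strongly sub-optimal* if

$$F(x)\le F'(x)+O\big(\sqrt{F'(x)+1}\big)$$

for every measure $F'$. In both definitions the constant may depend on $F'$. Comparison with the measure $l(x)/2$ shows that a strongly sub-optimal measure is $O(l(x))$, and it follows that such a measure is sub-optimal. The next statement is immediate from (9).

**Corollary 2** *Strongly sub-optimal measures exist. Any two of them satisfy*

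$$KA'(x)=KA(x)+O\big(\sqrt{KA(x)+1}\big).$$

For example, such a measure is bounded along every computable infinite sequence, where (1) gives only $O(\sqrt{l(x)})$.

To state the converse of Theorem 1, define for a superloss process $F$

$$W_F(n,L,k)=\max\{F(x):\ l(x)=n,\ L_S(x)\le L\text{ for some computable }S\text{ with }K(S)\le k\}.$$

**Theorem 2** *Let $n\ge1$, $L\ge0$ and $k$ be integers, and let $\mu=\mu(n,L,k)$.*

*(a) There are constants $c$ and $k_0$ such that, for every superloss process $F$, all $n,L$ and all $k\ge k_0$,*

$$W_F(n,L,k)\ge\mu-c\,\frac{\log k}{\sqrt k}\sqrt\mu .$$

*(b) For every sub-optimal measure $F$ there are $\delta>0$ and $k_1$ such that, for all $L$ and all $n,k\ge k_1$,*

$$W_F(n,L,k)\ge\mu+\delta\sqrt\mu .$$

The proof is in Section 4.2. Combining Theorem 2 with Theorem 1 and Corollary 2 gives the worst-case value.

**Corollary 3** *If $KA$ is strongly sub-optimal, then*

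$$W_{KA}(n,L,k)=\mu(n,L,k)+\Theta\big(\sqrt{\mu(n,L,k)}\big)$$

*uniformly over all integers $L\ge0$ and all sufficiently large integers $n$ and $k$.*

Any measure satisfying (6) is sub-optimal. So, although $\varepsilon$ in Theorem 1 can be arbitrarily small, it cannot be zero.

The last theorem shows that the ambiguity allowed by Corollary 2 is present at every sequence.

**Theorem 3** *For every strongly sub-optimal measure $KA$ there are $\delta>0$ and a measure $KA'$ such that*

$$KA'(x)\le KA(x)-\delta\sqrt{KA(x)+1}+1\qquad\text{for all }x\in\Xi. \tag{10}$$

The measure $KA'$ is again strongly sub-optimal, so the improvement can be repeated indefinitely.

**Corollary 4** *Let $KA$ be strongly sub-optimal, and let $\varphi:\Xi\to[1,\infty)$ satisfy $\varphi(x)=O(\sqrt{KA(x)+1})$. A measure $F$ such that $F(x)\le F'(x)+O(\varphi(x))$ for every measure $F'$ exists if and only if $\varphi(x)=\Theta(\sqrt{KA(x)+1})$.*

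No computability of $\varphi$ is assumed. Thus the order of the error in Corollary 2 cannot be reduced on any set of sequences while being kept on the rest. Theorem 3 and Corollary 4 are proved in Section 4.3.

## 4 Proofs

Let $\Phi$ be the standard normal distribution function, and let $\mathrm{Bin}(m)$ be the number of heads in $m$ tosses of a fair coin. Sections 4.2 and 4.3 use three published inequalities.

- *Berry–Esseen* (see [15] for the constant). For $m\ge1$ and all real $t$, $\big|\Pr\{\mathrm{Bin}(m)\le m/2+t\sqrt m/2\}-\Phi(t)\big|\le1/\sqrt m$.
- *Zubkov–Serov* [18]. For integers $1\le L<m/2$, $\Pr\{\mathrm{Bin}(m)\le L\}\ge\Phi(-\sqrt{2J(m,L)})$. This also holds for $L=0$, where the probability is $e^{-J(m,0)}$, and for $L\ge m/2$, where it is at least $1/2$.
- *Davis* [5]. There is an absolute constant $c_1$ such that $E\big|\sum_t\xi_t\big|\le c_1E\big(\sum_t\xi_t^2\big)^{1/2}$ for every finite martingale difference sequence $(\xi_t)$.

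### 4.1 Proof of Theorem 1

We integrate over learning rates, an idea used in [4] and [11]. The function $\psi-b$ below is a discrete relative of the confluent hypergeometric potential of [7] and [14]. We evaluate it at an auxiliary time $m\le l(x)$ and then maximize over $m$. Related auxiliary parameters occur in the binomial weights bound [3] and in the normalization of regularized leader algorithms [13]. Here the maximization makes the result monotone in all the values $KA_i(x)$ and $K(i)$, and it prevents trials without loss from contributing to the error.

For $0<\rho<1$ put $\tau=\frac12\ln\frac{1+\rho}{1-\rho}$, so that $\cosh\tau=(1-\rho^2)^{-1/2}$. For an integer $m\ge0$ and $-\infty\le y\le m$ define

$$e_\rho(m,y)=(1-\rho^2)^{m/2}\cosh(\tau y^+),$$

$$\psi(m,y)=\int_0^1\big(e_\rho(m,y)-e_\rho(m,0)\big)\frac{d\rho}{\rho^2},\qquad b(m)=\int_0^1\big(1-e_\rho(m,0)\big)\frac{d\rho}{\rho^2}.$$

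We have $0\le1-e_\rho(m,0)\le\min\{1,m\rho^2\}$ and

$$e_\rho(m,y)\le e_\rho(m,m)=\tfrac12\big((1+\rho)^m+(1-\rho)^m\big)\le1+2^m\rho^2 .$$

Both integrands, including the factor $\rho^{-2}$, therefore lie between $0$ and $2^m+m$. Hence $\psi$ and $b$ are finite and computable. The function $\psi(m,\cdot)$ is continuous and nondecreasing, and it vanishes for $y\le0$. The function $b$ is nondecreasing, and $0\le b(m)\le2\sqrt m$.

**Lemma 2** *If $u_0,u_1\in[0,\infty]$ and $u_0+u_1\ge1$, then*

$$\frac12\sum_{j=0,1}\psi(m+1,\,y+1-2u_j)\le\psi(m,y)+b(m+1)-b(m).$$

*Proof.* The case $y=-\infty$ is trivial. By monotonicity we may assume $u_0+u_1=1$. The two arguments are then $y\pm d$ with $|d|\le1$. The function $g(y)=\cosh(\tau y^+)$ is convex and nondecreasing, and

$$\tfrac12\big(g(y+d)+g(y-d)\big)\le\tfrac12\big(g(y+1)+g(y-1)\big)\le g(y)\cosh\tau .$$

The first inequality follows from convexity. For $y\ge0$ the second follows from $g(t)\le\cosh(\tau t)$ and the addition formula. For $y<0$ it follows from the case $y=0$ by monotonicity, since $g(y)=g(0)$. Thus

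$$\tfrac12\sum_je_\rho(m+1,y+1-2u_j)\le e_\rho(m,y).$$

Subtract $1$ from both sides and integrate, using $\psi(m,y)-b(m)=\int_0^1(e_\rho(m,y)-1)\rho^{-2}d\rho$. □

**Lemma 3** *If $J=J(m,L)\ge3$, then $\psi(m,m-2L)\ge\sqrt m\,e^J/(12J^{3/2})$.*

*Proof.* Here $m>2L$, and $e_\rho(m,m-2L)\ge\frac12\exp f_{m,L}(\rho)$. By concavity, $f_{m,L}\ge J-1$ on the interval $[(1-1/J)\rho_*,\rho_*)$. On this interval

$$e_\rho(m,m-2L)-e_\rho(m,0)\ge\tfrac12e^{J-1}-1\ge\tfrac18e^J .$$

The integral of $\rho^{-2}$ over the interval is $1/(\rho_*(J-1))$. By (5), $\rho_*\le\sqrt{2J/m}$. The claim follows because $8\sqrt2<12$. □

Fix a rational $\sigma\in(0,1]$ with $3\sigma\le\varepsilon$, and define

$$G(m,x)=\frac m2+\sigma b(m)-\sigma\sum_i2^{-K(i)}\psi\big(m,\,m-2KA_i(x)\big),$$

$$KA(x)=\max_{m\in\{0,1,\ldots,l(x)\}}G(m,x). \tag{11}$$

*The function $KA$ is a measure.* The series converges. Each of its terms is a product of two nonnegative numbers that are uniformly semicomputable from below. Hence $G$ is semicomputable from above, and so is the finite maximum (11). Since $G(0,x)=0$, we have $KA\ge0$ and $KA(\Lambda)=0$.

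The inequalities $KA_i(xj)\ge KA_i(x)$ imply

$$G(m,xj)\ge G(m,x).$$

Next apply Lemma 2 with $y=m-2KA_i(x)$ and $u_j=KA_i(xj)-KA_i(x)$. If $KA_i(x)=\infty$, take $u_j=1$. Summing with the weights $2^{-K(i)}$, whose total is at most $1$, gives

$$\tfrac12\big(G(m+1,x0)+G(m+1,x1)\big)\ge G(m,x)+\tfrac12 .$$

Let $m$ attain the maximum in (11) for $x$. Both $m$ and $m+1$ are admissible for $x0$ and $x1$, so the last two displays give (4).

*The bound.* Under either hypothesis of the theorem, some $i$ satisfies $KA_i(x)\le L$ and $K(i)\le k+c_0$. For the maximizing $m$ we therefore have

$$KA(x)\le\frac m2+2\sigma\sqrt m-\sigma2^{-k-c_0}\psi(m,m-2L). \tag{12}$$

Put

$$\kappa=(k+c_0)\ln2+\ln\frac{24}\sigma,\qquad J_0=\kappa+2\ln(3\kappa),\qquad k'=\frac{J_0}{\ln2},\qquad\mu'=\mu(n,L,k').$$

Then $3\le\kappa\le J_0\le3\kappa$ and $0\le k'-k=O(\log(2k))$, with a constant depending on $\sigma$. We claim that

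$$KA(x)\le\mu'+3\sigma\sqrt{\mu'}. \tag{13}$$

If $m\le2\mu'$, this follows from (12) and $\psi\ge0$.

Suppose that $m>2\mu'$. Since $m\le n$, we must have $\mu'=\Psi(L,k')\ge L$. By Lemma 1(a), $J=J(m,L)>J_0$. The function $e^t/t^2$ increases for $t\ge2$, so $e^J/J^2\ge e^{J_0}/J_0^2\ge e^\kappa$. Lemma 3 now gives

$$\sigma2^{-k-c_0}\psi(m,m-2L)\ge2\sqrt{mJ}.$$

By (5), $m/2\le L+\sqrt{mJ/2}$. Substituting in (12) and using $J\ge3$, we get

$$KA(x)\le L+\sqrt m\,\big(\sqrt{J/2}+2-2\sqrt J\big)\le L\le\mu' .$$

This proves (13).

Let $r=(k'-k)/\sqrt k$. By Lemma 1(c), $\mu'\le\mu+r\sqrt\mu$. Since $\mu\ge1/2$, we also have $\sqrt{\mu'}\le\sqrt\mu+r/2\le(1+r)\sqrt\mu$. Hence (13) gives $KA(x)\le\mu+(\varepsilon+4r)\sqrt\mu$, which is (6). □

*Proof of Corollary 1.* We may assume that $x\ne\Lambda$ and that $L=KA_i(x)$ is finite. Put $k=K(i)$. By (6), $KA(x)\le\mu+O(\sqrt\mu)$, and by Lemma 1(b), $\mu=O(L+k)$. The upper bound on $\Psi$ in Lemma 1(b) gives (7). The inequalities $\mu-L\le\sqrt{\mu k\ln2}$ and $\mu\le l(x)/2$ give (8).

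For (9) we use

$$\Psi(L,k)\le L+2\sqrt{Lk}+0.6k.$$

When $L\ge k$ this follows from Lemma 1(b). When $L\le k$ it follows from $\Psi(L,k)\le3L+0.6k$, obtained by taking $\eta=3$ in (2). Therefore $KA(x)-L\le\sqrt{L+1}\,(0.6k+O(\sqrt k))$, and (9) follows because $0.6<\ln2$. The proof for strategies is the same. □

### 4.2 Proof of Theorem 2

An infinite binary sequence $\alpha$ defines the *static* strategy that predicts $\alpha_t$ at trial $t$. We say that $\alpha$ *$L$-covers* $x$ if this strategy loses at most $L$ on $x$.

As in [2] and [17], we play static strategies against uniformly distributed outcomes. The strategies cannot be told $n$ or $L$, since these numbers may have complexity much larger than $k$. We therefore use two families that depend on $k$ alone: a random code for short sequences and the Walsh sequences for long ones.

**Lemma 4** *There are constants $c$ and $k_0$ with the following property. For all integers $n\ge1$, $L\ge0$ and $k\ge k_0$, with $\mu=\mu(n,L,k)$, there is an integer $m\ge1$ such that*

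$$2\mu-c\,\frac{\log k}{\sqrt k}\sqrt\mu\le m\le2\mu \tag{14}$$

*and all but a fraction at most $1/k$ of $\{0,1\}^m$ is $L$-covered by computable static strategies $S$ with $K(S)\le k$.*

*Proof.* Throughout, $k$ exceeds a sufficiently large constant. Put

$$s=k-\lceil3\log k\rceil,\qquad N=2^s,\qquad k^-=k-7\log k,\qquad\mu^-=\mu(n,L,k^-).$$

If a family of $N$ sequences is computable from $k$, each of its static strategies has complexity at most $s+2\log k+O(1)\le k$. By Lemma 1(c), $0\le\mu-\mu^-=O(\sqrt{\mu/k}\,\log k)$. So for (14) it suffices to choose $m$ with

$$0\le2\mu^--m\le2\sqrt{\mu/k}. \tag{15}$$

Write $q(m,L)=\Pr\{\mathrm{Bin}(m)\le L\}$. If $1\le m\le2\mu^-$, then $J(m,L)\le k^-\ln2$ by Lemma 1(a). The Zubkov–Serov inequality and the standard estimate of the normal tail give $q(m,L)\ge c'2^{-k^-}/\sqrt k$ for an absolute constant $c'>0$. As $N\ge2^k/(2k^3)$, it follows that

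$$Nq(m,L)\ge k^2. \tag{16}$$

*Case 1: $2\mu^-\le N^6$.* Take $m=\lfloor2\mu^-\rfloor$. If $\mu^-=n/2$, then $m=2\mu^-$. Otherwise $\mu\ge\mu^-\ge k^-/2\ge k/4$. In both cases $m\ge1$ and (15) holds.

Draw $N$ independent uniform words of length $N^6$. Consider any integers $0\le L'<m'\le N^6$ with $Nq(m',L')\ge k^2$. The expected fraction of $\{0,1\}^{m'}$ that is not $L'$-covered by these words is $(1-q(m',L'))^N\le e^{-k^2}$. By Markov's inequality, this fraction exceeds $1/k$ with probability at most $ke^{-k^2}$. There are at most $N^{12}\le2^{12k}$ pairs $(m',L')$, so some choice of words works for all of them.

The first such choice can be found from $k$ by exhaustive search. Extend its words by zeros. By (16), this family gives the required covering when $L<m$. When $L\ge m$, every sequence is covered.

*Case 2: $2\mu^->N^6$.* Let $m$ be the largest multiple of $N$ not exceeding $2\mu^-$. Then $m\ge N^6$ and $2\mu^--m<N\le\sqrt{2\mu}/N^2$, so (15) holds.

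For $v\in\{0,1\}^s$, let $\alpha^v_t$ be the inner product modulo $2$ of $v$ and the $s$-bit expansion of $t\bmod N$. Two distinct sequences of this family agree in exactly half of their first $m$ positions.

For uniform $x\in\{0,1\}^m$ put $Y_v=\sum_{t\le m}(-1)^{x_t+\alpha_t^v}$ and $y=m-2L$. The sequence $\alpha^v$ $L$-covers $x$ exactly when $Y_v\ge y$, an event of probability $q=q(m,L)$. For $v\ne v'$ we can write $Y_v=U+V$ and $Y_{v'}=U-V$, where $U$ and $V$ are independent sums of $m/2$ random signs. Hence

$$\Pr\{Y_v\ge y,\ Y_{v'}\ge y\}=\Pr\{U\ge y+|V|\}.$$

Replace first $U$ and then $V$ by independent centered normal variables of variance $m/2$. The sections of the event in either variable are intervals. By the Berry–Esseen inequality, the probability therefore changes by $O(m^{-1/2})$.

After the replacement, $U+V$ and $U-V$ are independent centered normal variables of variance $m$. Each is at least $y$ with probability $q+O(m^{-1/2})$. Thus

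$$\Pr\{Y_v\ge y,\ Y_{v'}\ge y\}=q^2+O(N^{-3}).$$

The number $Z$ of sequences that cover $x$ has mean $Nq$ and variance at most $Nq+O(1/N)$. Chebyshev's inequality and (16) give $\Pr\{Z=0\}\le1/k$. □

We now prove the theorem. Take $m$ from Lemma 4, and let $Q\subseteq\{0,1\}^m$ be the covered set. Note that $m\le2\mu\le n$. We may assume that $W=W_F(n,L,k)$ is finite. Choose a strategy $P$ with $L_P\le F$, and put

$$M(x)=L_P(x)-m/2,\qquad D=W-m/2 .$$

Any $x\in Q$ can be continued to length $n$ along a sequence that covers it. The covering strategy suffers no further loss, and $F$ does not decrease. Hence $F(x)\le W$, and so $M\le D$ on $Q$.

For uniform $x\in\{0,1\}^m$, the variable $M$ is a sum of $m$ martingale differences of absolute value at most $1/2$. Thus $EM=0$ and $EM^2\le m/4$. By the Cauchy–Schwarz inequality,

$$E(M1_Q)=-E(M1_{Q^c})\ge-\sqrt{m/(4k)}. \tag{17}$$

Since $\Pr(Q)\ge1/2$, this gives $D\ge-\sqrt{m/k}$. Together with (14), this proves (a).

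For (b), compare $F$ with the strategy that always predicts $0$. This gives a constant $C\ge0$ such that $F(x)\le\sum_tx_t+C\sqrt{l(x)}$ for all $x$. Consequently $M\le-\sqrt m$ on the event

$$R=\Big\{\sum_{t\le m}x_t\le\frac m2-(C+1)\sqrt m\Big\}.$$

By the central limit theorem, there is $\gamma>0$ such that $\Pr(R)\ge2\gamma$ for all large $m$. For large $k$, (14) gives $m\ge\mu\ge\min\{n,k\}/2$. So for large $n$ and $k$ we have $\Pr(R\cap Q)\ge\gamma$, and

$$E(M1_Q)\le D^+-\gamma\sqrt m .$$

If also $k\ge\gamma^{-2}$, then (17) gives $D^+\ge\gamma\sqrt m/2>0$, so $D=D^+$. By (14),

$$W\ge\mu+\Big(\frac\gamma2-\frac{c\log k}{2\sqrt k}\Big)\sqrt\mu .$$

This proves (b) with $\delta=\gamma/4$. □

### 4.3 Proof of Theorem 3

If no measure satisfies (10), we will find a finite random experiment in which $KA$ is, on average, very close to the least possible loss. We then compute a simple strategy that does unusually well in this experiment. Strong sub-optimality forces $KA$ to follow that strategy, which pushes its average below the least possible loss.

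A *tree* is a finite nonempty set $T\subset\Xi$ closed under taking prefixes. A node is *branching* if both of its children lie in $T$. Start at $\Lambda$, toss a fair coin at each branching node, and move to the only child at every other internal node. The walk ends at a random leaf $z$. Let $E_T$ denote expectation over $z$, and let $\nu(z)$ be the number of coins tossed. Averages over such walks were used by Filmus et al. [6] to characterize randomized mistake bounds, and Lemma 5 is a semicomputable counterpart of their characterization.

Let $F$ be a superloss process and $P$ a strategy with $L_P\le F$. Let $M(z)$ be the sum of $|z_t-P(z_1\ldots z_{t-1})|-\frac12$ over the trials $t$ at which a coin was tossed. The summands are martingale differences of absolute value at most $1/2$. Hence

$$F(z)\ge\frac{\nu(z)}2+M(z),\qquad E_TM=0,\qquad2E_T|M|\le c_1E_T\sqrt\nu, \tag{18}$$

where the last inequality is that of Davis. In particular,

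$$E_T(F-\nu/2)\ge0. \tag{19}$$

**Lemma 5** *Let $g:\Xi\to\mathbb R$ be semicomputable from above, and suppose that $E_T(g-\nu/2)\ge0$ for every tree $T$. Then there is a measure $KA'\le g$.*

*Proof.* Put

$$g_*(x)=\inf_TE_T\big(g(xz)-\nu(z)/2\big).$$

Trees can be effectively listed, and each expectation is a finite sum with positive rational weights. So $g_*$ is semicomputable from above.

The tree $\{\Lambda\}$ gives $g_*\le g$. Attaching a tree below a single edge gives $g_*(x)\le g_*(xj)$, and therefore $g_*(x)\ge g_*(\Lambda)\ge0$. Attaching two trees below a branching root gives

$$g_*(x)\le\tfrac12\big(g_*(x0)+g_*(x1)\big)-\tfrac12 .$$

Thus $g_*$ satisfies (4). Lowering its value at $\Lambda$ to $0$ preserves (4) and gives the required measure. □

Given a tree $T$ and a binary word $a$ of length $\max_z\nu(z)$, define a strategy $S_a$ as follows. At a node with one child, it predicts the bit leading to that child. At the $r$-th branching node of a path, it predicts $a_r$. Everywhere else it predicts $0$.

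**Lemma 6** *There is an absolute integer constant $B$ with the following property. Let $F$ be a superloss process, $T$ a tree and $A\ge1$. Let $v\ge F$ be a real function on the leaves of $T$, and put $w=\sqrt{v+1}$. Then for some word $a$ the set of leaves*

$$\Gamma_a=\{z:\ L_{S_a}(z)\le v(z)-(A+1)w(z)\}$$

*satisfies*

$$E_T(w1_{\Gamma_a})\ge\tfrac12\gamma_A\,E_Tw-1,\qquad\text{where }\gamma_A=\Phi(-2A-B-2).$$

*Proof.* Put $\Delta=(\nu-2v)^+$. By (18), $\Delta\le2|M|$, and

$$E_T\Delta\le c_1E_T\sqrt{2v+\Delta}\le\sqrt2\,c_1E_Tw+c_1\sqrt{E_T\Delta}\le\sqrt2\,c_1E_Tw+\tfrac12c_1^2+\tfrac12E_T\Delta .$$

Since $w\ge1$, it follows that $E_T\Delta\le(3c_1+c_1^2)E_Tw$. Fix a positive integer $B\ge2(3c_1+c_1^2)$. Call a leaf *regular* if $\nu\le2v+Bw$. At every other leaf $w<\Delta/B$. Hence

$$E_T(w1_{\mathrm{regular}})\ge\tfrac12E_Tw. \tag{20}$$

Choose $a$ uniformly at random. For a fixed leaf $z$, the loss $L_{S_a}(z)$ is distributed as $\mathrm{Bin}(\nu(z))$. We claim that every regular leaf satisfies

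$$w(z)\Pr\nolimits_a\{z\in\Gamma_a\}\ge\gamma_Aw(z)-1. \tag{21}$$

If $v<1$, the right side is negative. Otherwise let $r=\lfloor2v+Bw\rfloor$. Then $r\ge\nu$ and $r\ge2v\ge w^2$, so

$$v-(A+1)w\ \ge\ \frac r2-\Big(A+1+\frac B2\Big)w\ \ge\ \frac r2-(2A+B+2)\frac{\sqrt r}2 .$$

The variable $\mathrm{Bin}(\nu)$ is stochastically no larger than $\mathrm{Bin}(r)$. The Berry–Esseen inequality therefore gives $\Pr_a\{z\in\Gamma_a\}\ge\gamma_A-1/\sqrt r\ge\gamma_A-1/w$, which is (21).

By (20) and (21), the average of $E_T(w1_{\Gamma_a})$ over $a$ is at least $\frac12\gamma_AE_Tw-1$. Some word $a$ attains at least this value. □

Now let $KA$ be strongly sub-optimal, and let $KA^*$ be the measure of Theorem 1 for $\varepsilon=1$. Combine $KA\le KA^*+O(\sqrt{KA^*+1})$ with inequality (9) for $KA^*$. This gives a constant $C$ such that

$$KA(x)\le L_S(x)+C\,K(S)\sqrt{L_S(x)+1} \tag{22}$$

for all $x$ and all computable strategies $S$.

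For each integer $A\ge1$, compute a rational $\delta_A$ with $0<\delta_A\le\gamma_A/2$. The function

$$h_A(t)=t-\delta_A\sqrt{t+1}+1$$

is computable and increasing on $[0,\infty)$. Since $KA$ is finite, $h_A(KA(x))$ is a real function semicomputable from above. If it satisfies the hypothesis of Lemma 5 for some $A$, then (10) holds with $\delta=\delta_A$, and the proof is complete.

Suppose that the hypothesis fails for every $A$. By continuity of $h_A$, for each $A$ there are a tree $T$ and rationals $v(z)>KA(z)$ on its leaves such that, with $w=\sqrt{v+1}$,

$$E_T(v-\nu/2)<\delta_AE_Tw-1 .$$

By Lemma 6, there is then a word $a$ with

$$E_T(v-\nu/2)<E_T(w1_{\Gamma_a}). \tag{23}$$

The conditions $v(z)>KA(z)$ are enumerable. Membership in $\Gamma_a$ is decidable from $(A,T,v,a)$, because it compares a rational with the square root of a rational. Finally, (23) is a strict inequality between computable reals. So a triple $(T,v,a)$ satisfying $v>KA$ and (23) can be found from $A$ by a terminating search.

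The resulting strategy $S=S_a$ has $K(S)\le2\log A+O(1)$. Take $A$ so large that $CK(S)\le A$. On $\Gamma_a$ we have $L_S\le v$, so (22) gives

$$KA\le v-(A+1)w+Aw=v-w .$$

On the other leaves $KA\le v$. By (23),

$$E_T(KA-\nu/2)\le E_T(v-\nu/2)-E_T(w1_{\Gamma_a})<0 .$$

This contradicts (19) and proves the theorem. □

*Proof of Corollary 4.* If $\varphi=\Theta(\sqrt{KA+1})$, take $F=KA$. The required inequality is trivial where $F'\ge KA$, and elsewhere it follows from strong sub-optimality.

Conversely, suppose that $F$ exists. Then $F\le KA+O(\sqrt{KA+1})$, so $F$ is strongly sub-optimal and $F+1=\Theta(KA+1)$. Theorem 3 gives a measure $F'\le F-\delta\sqrt{F+1}+1$. Since $F\le F'+O(\varphi)$ and $\varphi\ge1$, we obtain $\sqrt{F+1}=O(\varphi)$. Hence $\varphi=\Theta(\sqrt{KA+1})$. □
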